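\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Hold}{\mathrm{Hold}}
\newcommand{\FREE}{\mathrm{FREE}}
\newcommand{\TRY}{\mathrm{TRY}}
\newcommand{\Alloc}{\mathrm{Alloc}}
\newcommand{\pick}{\mathsf{choose}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\dn}{\mathit{done}}
\newcommand{\seen}{\mathit{seen}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Par}[1]{\medskip\noindent\textbf{#1}~}

\title{The Deterministic At-Most-Once Problem:\\
Optimal Effectiveness When at Most Half of the Processes Crash,\\
and New Wait-Free Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the at-most-once problem, $m\ge2$ asynchronous processes share read/write
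registers and must perform as many of $n\ge m$ jobs as possible without
repeating one. The number of jobs guaranteed in spite of $f$ crashes is called
the effectiveness. It cannot exceed $n-f$. Kentros and Kiayias obtained
$n-2m+2$ with a deterministic wait-free algorithm and asked whether the gap to
$n-m+1$ can be closed.
For each $f<m$ we give a deterministic algorithm that, under at most $f$
crashes, terminates and performs at least $n-\max\{f,3f-m\}$ jobs. This is
optimal for every $f\le m/2$. For $f=m-1$ the algorithm is wait-free and
performs at least $n-2m+3$ jobs.
We also prove that for $f=m-1$, $m\ge3$ and $n\ge 2m^2+2m$, no deterministic
algorithm has effectiveness above $n-\lfloor 3m/2\rfloor+1$. For such $n$,
the value $n-m+1$ is therefore unattainable with three or more processes, and
our wait-free algorithm is optimal for $m\le4$.
\end{abstract}

\section{Introduction}

The \emph{at-most-once problem} of Kentros, Kiayias, Nicolaou and
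Shvartsman~\cite{KKNS} asks $m$ crash-prone processes to perform $n$ jobs, none
of them twice. The processes are asynchronous and communicate through atomic
read/write registers. The problem models operations that are safer to omit than
to repeat. Some omissions cannot be avoided, because a process that crashes just
before a job looks the same as one that crashes just after it.

Algorithms are compared by their \emph{effectiveness}, the number of jobs that
they perform in the worst fair execution with at most $f$ crashes. No algorithm
has effectiveness above $n-f$~\cite{KKNS}. The main theorem of Kentros and
Kiayias~\cite{KK} gives a deterministic wait-free algorithm with effectiveness
$n-2m+2$. Running it on only $f+1$ of the processes gives $n-2f$ when $f$ is
known. To our knowledge these are the best deterministic guarantees for general
$m$, and $n-f$ is the best upper bound. Each crash thus costs between one and
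two jobs. Kentros and Kiayias leave open whether a deterministic algorithm can
close the gap between $n-2m+2$ and $n-m+1$.

We show that one job per crash is achievable when at most half of the processes
may crash. When all but one may crash, and $n$ is large enough, the cost is at
least about one and a half jobs per crash.

\Par{Related Work:}
For two processes, optimal algorithms appear in~\cite{KKNS}. With randomization,
optimal effectiveness was obtained for any $m$ by Censor-Hillel~\cite{Hillel}
and by Kentros, Kari and Kiayias~\cite{KKK}. The latter paper also rules out
deterministic wait-free solutions of a \emph{strong} version of the problem, in
which only processes that participate and crash may be charged for lost jobs.
That result does not bound the effectiveness considered here. Chlebus and
Kowalski~\cite{CK} assign names from an infinite supply, and leave at most $m-1$
of them unused with a non-blocking algorithm. In our setting the supply runs out,
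and the upper bound exploits this.

Our algorithm uses several known ideas. The scheme of announcing a job and then
checking for rivals is that of~\cite{KK}. So is the selection of jobs by rank,
which goes back to the renaming algorithm of Attiya \emph{et al.}~\cite{ABDPR}.
Working from both ends of the job list comes from the two-process setting
of~\cite{KKNS}. Letting the contender with the smallest identifier wait while
the others withdraw is familiar from mutual exclusion~\cite{BL}. What we add is
a limit on the number of jobs at which waiting is allowed, and an analysis that
trades waiting processes against lost jobs.

Our upper bound counts executions with signs and reduces the count modulo a
prime. This is the method of Attiya and Paz~\cite{AP16} for the renaming
impossibility of Casta\~neda and Rajsbaum~\cite{CR}. The closest earlier
statement is that, for a prime power $k$, any $k$ out of $2k-1$ processes cannot
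rename wait-free into $2k-2$ names (see~\cite{AP26}). Combined with our reduction
(Lemma~\ref{lem:reduction}), it would give our bound when $m=2k-1$ for such a
$k$, and a bound that is in general slightly weaker for other $m$. We reach every
$m\ge3$ by letting each process request many jobs, and by using a polynomial
identity that constrains solo executions.

\Par{Contributions:}
All results concern deterministic algorithms with $n\ge m\ge2$.
\begin{enumerate}
\item For each $f<m$, algorithm $\Hold_f$ has effectiveness at least
$n-\max\{f,3f-m\}$ and terminates whenever at most $f$ processes crash
(Theorem~\ref{thm:main}). This is optimal for $f\le m/2$, and it exceeds $n-2f$
for every $f\ge1$. Algorithm $\Hold_{m-1}$ is wait-free, with effectiveness at
least $n-2m+3$. For smaller $f$, processes may wait for one another.
\item A single algorithm $\Hold_*$, which is not given $f$, has effectiveness at
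least $n-2m+3$ for all $f<m$, and exactly $n-f$ for all $f<m/2$
(Theorem~\ref{thm:star}). Its processes need not halt.
\item If $m\ge3$ and $n\ge2m^2+2m$, every algorithm has effectiveness at most
$n-\lfloor3m/2\rfloor+1$ for $f=m-1$ (Theorem~\ref{thm:upper}). So the gap
in~\cite{KK} cannot be closed by reaching $n-m+1$.
\end{enumerate}
For $m\le4$ and $n\ge2m^2+2m$ these results determine the optimal effectiveness
for every $f$. For $m\ge5$ and $f>m/2$ a gap remains. We make no claim about work
complexity.

\Par{Outline:}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:alg} describes
$\Hold_f$, and Section~\ref{sec:analysis} analyzes it.
Section~\ref{sec:star} treats $\Hold_*$. Section~\ref{sec:upper} proves the upper
bound, and Section~\ref{sec:concl} lists what remains open.

\section{Model, Definitions, and Efficiency}
\label{sec:model}

\subsection{Model and Adversary}

We work in the model of~\cite{KKNS,KK}. There are processes $1,\dots,m$ and jobs
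$1,\dots,n$, with $n\ge m\ge2$. The local state of a process $p$ determines
whether it has halted and, if it has not, its next step. A step is a read or
write of one atomic register, a local computation, or the action
$\mathsf{do}_{p,j}$, which performs job $j$ and does not access shared memory.

An adversary interleaves the steps and may crash processes. A crashed process
takes no further steps. A process is \emph{live} in an execution if it never
crashes. An execution is \emph{fair} if every live process halts or takes
infinitely many steps. An algorithm is \emph{wait-free} if no process takes
infinitely many steps in any execution.

\subsection{At-Most-Once Problem and Effectiveness}

\begin{definition}
An algorithm $A$ \emph{solves the at-most-once problem} if no execution contains
two $\mathsf{do}$ actions for the same job. Its \emph{effectiveness}
$E_A(n,m,f)$ is the minimum number of jobs performed in a fair execution with at
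most $f$ crashes.
\end{definition}

\begin{theorem}[\cite{KKNS}, Corollary 1]
\label{thm:old}
If $A$ solves the at-most-once problem and $f<m\le n$, then $E_A(n,m,f)\le n-f$.
\end{theorem}

\section{Algorithm $\Hold_f$}
\label{sec:alg}

Fix $0\le f<m$ and put
\[
\beta=\max\{f,\,3f-m\},\qquad v_0=\min\{f,\,m-f-1\}.
\]
Note that $0\le v_0\le\beta$. The algorithm is given in Figure~\ref{fig:alg}.

Process $m$ works downward from the largest remaining job. The other processes
work inside a window formed by the $\beta$ smallest remaining jobs. At each of
the first $v_0$ jobs of the window, one process may hold on to its claim until its
rivals leave. The rest of the window is shared out by rank.

The reason for this division is as follows. Under selection by rank, a crashed
process can cost two jobs: the one that it claims, and the one that the others
leave for it. At a job where waiting is allowed, it costs only that job, but it
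may detain one live process. At least $m-f$ processes are live, so we can afford
to have $m-f-1$ of them detained.

\begin{figure}[ht]
\hrule\smallskip
\begin{tabbing}
xxx\=xxx\=xxx\=\kill
\textbf{Process $p$} starts with $j=0$ and repeats the following \emph{pass}:\\
1\>for each $r\ne p$, read $\seen_r\gets\nxt_r$; \
   $\TRY\gets\{\seen_r:r\ne p\}$\\
2\>read $\dn_1,\dots,\dn_n$; \ $\FREE\gets\{i:\dn_i\text{ was read as }0\}$\\
3\>\textbf{if} $j\in\FREE\setminus\TRY$ \textbf{then} $\mathsf{do}_{p,j}$, and
   then write $\dn_j\gets1$\\
4\>\textbf{else if} $|\FREE|\le\beta$ \textbf{then} halt\\
5\>\textbf{else}\\
6\>\>\textbf{if} $p=m$ \textbf{then} $j\gets\max\FREE$\\
7\>\>\textbf{else} $j\gets\pick(\text{the $\beta$ smallest jobs of }\FREE,\ v_0)$\\
8\>\>write $\nxt_p\gets j$\\[1ex]
\textbf{Local function} $\pick(X,v)$, where $W$ is the set of the $v$ smallest
jobs of $X$:\\
(a)\>\textbf{if} $j\in W$ and $\seen_r\ne j$ for all $r<p$ \textbf{then return} $j$\\
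(b)\>\textbf{if} $W\setminus\TRY\ne\emptyset$ \textbf{then return}
     $\min(W\setminus\TRY)$\\
(c)\>$i\gets1+|\{r<p:\seen_r\notin W\}|$\\
\>\textbf{return} the $i$-th smallest job of $X\setminus(W\cup\TRY)$, or $0$ if
  there is none
\end{tabbing}
\hrule
\caption{Algorithm $\Hold_f$.}
\label{fig:alg}
\end{figure}

\Par{Shared Variables.}
Register $\nxt_p\in\{0,\dots,n\}$ is written only by $p$. We say that $p$
\emph{claims} job $j$ in a state if $\nxt_p=j$. The value $0$ means that $p$
claims nothing. The bit $\dn_j$ records that job $j$ has been performed. All
registers are initially $0$.

\Par{Internal Variables of process $p$.}
The variable $j$ equals $\nxt_p$ at the start of every pass. The values $\seen_r$
and the sets $\TRY$ and $\FREE$ are recomputed in each pass by reading the
registers one at a time. No atomic snapshot is assumed.

\section{Correctness and Effectiveness Analysis}
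\label{sec:analysis}

We first prove that no job is repeated. We then show that the function $\pick$
cannot be used forever without progress, and deduce the bound on effectiveness.

\begin{lemma}
\label{lem:safe}
Algorithm $\Hold_f$ solves the at-most-once problem. This remains true for any
halting rule in line~4 and any way of selecting $j$ before line~8.
\end{lemma}

\begin{proof}
A process that performs $j$ sets $\dn_j$ before its next pass, so it does not
perform $j$ again. Suppose that distinct processes $p$ and $r$ both perform $j$,
and that the pass in which $p$ does so starts before the pass in which $r$ does
so. We have $\nxt_p=j$ throughout this pass of $p$. In line~1 of its own pass,
$r$ reads a value other than $j$ from $\nxt_p$. By then $p$ has therefore
finished its pass and set $\dn_j$. So $r$ reads $\dn_j=1$ in line~2, and its test
in line~3 fails. This is a contradiction.
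\end{proof}

The next lemma is stated for a general window, because we use it again in
Section~\ref{sec:star}.

\begin{lemma}
\label{lem:progress}
Let $Q=\{1,\dots,h\}$ be a set of processes, let $X$ be a set of $x$ jobs, and
let $0\le v\le x$. Consider a fair execution in which exactly $c$ processes of
$Q$ crash, where
\[
h-c>v\qquad\text{and}\qquad x+v>2c.
\]
The following statements cannot both hold from some point on.
\begin{enumerate}
\item[(i)] Each live process of $Q$ runs passes forever. In each pass it finds
$X\subseteq\FREE$, fails the test in line~3, and adopts and writes the value
$\pick(X,v)$.
\item[(ii)] No process outside $Q$ claims a job of $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that both hold, and let $W$ be the set of the $v$ smallest jobs of $X$.
Call a claim of a job by a process \emph{recurrent} if it holds in infinitely many
states. There are finitely many possible claims, so eventually all crashes have
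occurred and only recurrent claims are held or read.

\emph{Step 1: the claims on $W$ stabilize.}
If $j\in W$ has a recurrent claimant, call the smallest one the \emph{owner} of
$j$. By (ii) it belongs to $Q$. A crashed owner claims $j$ forever. A live owner
starts infinitely many passes with the claim $j$. In a sufficiently late one it
sees no smaller claimant and applies rule~(a), and it does the same in every later
pass. So each owner eventually claims its job forever.

There are at most $v$ owners. Call the live processes of $Q$ that are not owners
\emph{movers}. Since $h-c>v$, there is at least one mover. In a sufficiently late
pass of a mover, rule~(a) does not apply: if the mover claims a job of $W$, it
reads the claim of the owner, whose identifier is smaller. Moreover, in such a
pass $W\setminus\TRY$ is exactly the set of jobs of $W$ that have no owner. If
this set were nonempty, rule~(b) would create a recurrent claim on one of its
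jobs, which is impossible. Hence every job of $W$ has an owner. Eventually the
movers use only rule~(c), and claim nothing in $W$.

\emph{Step 2: each job of $W$ accounts for a crash.}
Suppose that some $j\in W$ is not the final claim of a crashed process of $Q$.
Then its owner is live and, by Step~1 and (ii), is eventually its only claimant.
The owner then passes the test in line~3, contrary to (i). So at least $v$ crashed
processes of $Q$ have their final register value in $W$, and at most $c-v$ have it
outside $W$. Let $Y$ be the set of jobs of $X\setminus W$ that are not the final
claim of any crashed process. By (ii),
\[
|Y|\ge(x-v)-(c-v)=x-c.
\]

\emph{Step 3: the smallest mover succeeds.}
By Step~1, the set of processes that claim a job of $W$ is eventually constant.
So the index computed by a mover $p$ in rule~(c) is eventually a constant $i_p$.
If $p<p'$ are movers, then $p'$ counts $p$ as well as every process counted by
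$p$, and thus $i_p<i_{p'}$. Let $p_0$ be the smallest mover and put
$i_0=i_{p_0}$. All the processes counted by $p_0$ are crashed members of $Q$.
Therefore
\[
i_0\le c-v+1\le x-c\le|Y|.
\]
In late passes, the set $X\setminus(W\cup\TRY)$ of any mover is a subset of $Y$.
A mover $p\ne p_0$ selects $0$ or the $i_p$-th smallest element of such a subset.
As $i_p>i_0$, it never again selects one of the $i_0$ smallest jobs of $Y$.
Eventually, then, no process other than $p_0$ claims any of these jobs. After
that, $p_0$ selects the $i_0$-th smallest job of $Y$, and passes the test in
line~3 in its next pass. This contradicts (i).
\end{proof}

\begin{theorem}
\label{thm:main}
Let $n\ge m\ge2$ and $0\le f<m$. Then
\[
E_{\Hold_f}(n,m,f)\ \ge\ n-\max\{f,\,3f-m\},
\]
and every live process halts in every fair execution with at most $f$ crashes.
For $f\le m/2$ the effectiveness is exactly $n-f$, which is optimal. Algorithm
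$\Hold_{m-1}$ is wait-free and has effectiveness at least $n-2m+3$.
\end{theorem}

\begin{proof}
Fix a fair execution with at most $f$ crashes, and let $F$ be the set of jobs
whose $\dn$ bit is never set. All jobs outside $F$ are performed. Every set
$\FREE$ computed in the execution contains $F$, and in all sufficiently late
passes $\FREE=F$. By Lemma~\ref{lem:safe}, the test in line~3 succeeds only
finitely often. It therefore suffices to prove $|F|\le\beta$: this gives the bound
on effectiveness, and it makes every live process halt in line~4.

Suppose that $|F|>\beta$, so that no process halts. Let $X$ consist of the $\beta$
smallest jobs of $F$, and let $j^*=\max F$. All jobs of $X$ are smaller than
$j^*$. A job claimed at any time by a process $p<m$ is among the $\beta$ smallest
elements of a superset of $F$, so it is smaller than $j^*$. A job claimed at any
time by process $m$ is the maximum of a superset of $F$, so it is at least $j^*$.

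If process $m$ is live, it eventually claims $j^*$, sees no rival, performs $j^*$
and sets $\dn_{j^*}$. This contradicts $j^*\in F$. So process $m$ crashes, and the
number $c$ of crashes in $Q=\{1,\dots,m-1\}$ is at most $f-1$. Statements (i) and
(ii) of Lemma~\ref{lem:progress} eventually hold with $h=m-1$, $x=\beta$ and
$v=v_0$. Also $h-c\ge m-f>v_0$. Finally, if $v_0=f$ then $x+v\ge2f$, and if
$v_0=m-f-1$ then
\[
x+v\ge(3f-m)+(m-f-1)=2f-1.
\]
In both cases $x+v>2c$, which contradicts Lemma~\ref{lem:progress}.

For $f\le m/2$ we have $\beta=f$, and Theorem~\ref{thm:old} gives optimality. For
$f=m-1$ we have $\beta=2m-3$. Suppose that some process takes infinitely many
steps in an execution of $\Hold_{m-1}$. Crashing each process that takes finitely
many steps, after its last step, gives a fair execution with at most $m-1$ crashes
in which a live process does not halt. We have just excluded this, so
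$\Hold_{m-1}$ is wait-free.
\end{proof}

\section{An Algorithm for an Unknown Number of Crashes}
\label{sec:star}

If the processes are not required to halt, they need not know $f$. They can
instead adjust the amount of waiting to the number of remaining jobs. For
$1\le x\le2m-3$ define
\[
g(x)=\left\lfloor\frac{x+m-2}{3}\right\rfloor,\qquad
v(x)=\min\{x,\ m-1-g(x)\}.
\]
Since $g(x)\le m-2$, we have $1\le v(x)\le x$. Algorithm $\Hold_*$ is
$\Hold_{m-1}$ with the instruction ``halt'' in line~4 replaced by the following,
for all processes including $m$:
\begin{quote}
\textbf{if} $\FREE=\emptyset$ \textbf{then} halt; \textbf{else} set
$j\gets\pick(\FREE,v(|\FREE|))$ and write $\nxt_p\gets j$.
\end{quote}

\begin{theorem}
\label{thm:star}
Let $n\ge m\ge2$. Algorithm $\Hold_*$ solves the at-most-once problem, and for
every $0\le f<m$,
\[
E_{\Hold_*}(n,m,f)\ \ge\ n-\min\bigl\{2m-3,\ \max\{f,\,3f-m+1\}\bigr\}.
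\]
In particular, its effectiveness is $n-f$ for every $f<m/2$.
\end{theorem}

\begin{proof}
Safety follows from Lemma~\ref{lem:safe}. Fix a fair execution with $c\le f$
crashes, define $F$ as in the previous proof, and let $x=|F|$. If $x>2m-3$, the
new instruction is never reached. The execution is then one of $\Hold_{m-1}$, for
which we proved $|F|\le2m-3$. Hence $x\le2m-3$.

Suppose that $x>\max\{f,3f-m+1\}$. Then $c<x$ and $c\le g(x)$, and no process
halts. Statements (i) and (ii) of Lemma~\ref{lem:progress} eventually hold with
$h=m$, $X=F$ and $v=v(x)$. We have $m-c\ge m-g(x)>v$. If $v=x$, then $x+v=2x>2c$.
Otherwise $x+v=x+m-1-g(x)\ge2g(x)+1>2c$. This contradicts
Lemma~\ref{lem:progress}. The last assertion follows from Theorem~\ref{thm:old},
since $3f-m+1\le f$ when $f<m/2$.
\end{proof}

\section{An Upper Bound on Effectiveness}
\label{sec:upper}

We now consider arbitrary deterministic algorithms, halting or not, with $f=m-1$.
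The proof has three parts. We first turn an algorithm of high effectiveness into a
wait-free protocol for an allocation task. We then associate with such a protocol
a linear functional on polynomials. Finally we evaluate the functional on a
suitable polynomial and obtain a contradiction.

\subsection{Reduction to an Allocation Task}

For a vector $a\in\mathbb{Z}_{\ge0}^m$ write $|a|=\sum_pa_p$ and
$P(a)=\{p:a_p>0\}$.

\begin{definition}
Let $K\ge1$ and $1\le d\le m$, and let $U$ be a set of $K+d-1$ items. An input of
the task $\Alloc(K,d)$ is a vector $a\in\mathbb{Z}_{\ge0}^m$ with $|a|\le K$. The
participants are the processes of $P(a)$, and participant $p$ is given only $a_p$.
It must output a set $S_p\subseteq U$ of size $a_p$, and the output sets must be
pairwise disjoint.
\end{definition}

\begin{lemma}
\label{lem:reduction}
Let $b=n-m-d+1\ge K$. If $A$ solves the at-most-once problem and
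$E_A(n,m,m-1)>b$, then $\Alloc(K,d)$ has a deterministic wait-free read/write
protocol.
\end{lemma}

\begin{proof}
Say that $p$ is \emph{poised} on $j$ if its next step is $\mathsf{do}_{p,j}$. We
use the following fact.
\begin{quote}
$(*)$ In an execution of $A$ with no crashes and at most $b$ performed jobs, no
process halts and no process takes infinitely many steps.
\end{quote}
Indeed, if a process halts, crash all the others at that point. If a process takes
infinitely many steps, crash each process that takes finitely many, after its last
step. Either way we obtain a fair execution with at most $m-1$ crashes and at most
$b$ performed jobs, contrary to the hypothesis.

Run process $1$ alone until it has performed $b-K$ jobs. Then run each process
alone, in turn, until it is poised. Both stages finish by $(*)$. Call the resulting
state $C$. The $m$ jobs on which the processes are poised in $C$ are distinct and
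have not been performed, since otherwise taking these $m$ steps would repeat a job.
Let $U$ be the set of all other unperformed jobs. Then
$|U|=n-(b-K)-m=K+d-1$.

The protocol starts with the registers and local states of $C$. Participant $p$
continues to run $A$, treating $\mathsf{do}$ actions as local steps, until it has
performed $a_p$ further jobs and is poised once more. It has then been poised
$a_p+1$ times, the first of them in $C$. It outputs the jobs of the last $a_p$ of
these occasions.

An execution of the protocol, appended to the execution that leads to $C$, is an
execution of $A$ with at most $b-K+|a|\le b$ performed jobs. By $(*)$, every
participant that keeps taking steps produces an output. At any point we may extend
this execution of $A$ by letting every poised process perform its job. No job is
repeated in the extension. So the output jobs are distinct from one another, from
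the jobs performed before $C$, and from the jobs on which processes are poised in
$C$. The outputs are therefore disjoint subsets of $U$ of the required sizes.
\end{proof}

\subsection{Signed Counts of Executions}

We use the iterated immediate snapshot form of a wait-free protocol. An
\emph{$R$-round schedule} of a set $P$ of processes is a sequence
$\sigma=(\pi_1,\dots,\pi_R)$ of ordered partitions of $P$ into nonempty blocks.
The \emph{view} of $p$ after round $0$ is $(p,a_p)$. Its view after round $i$
consists of its identifier and the views after round $i-1$ of all processes that
lie in its own block or in an earlier block of $\pi_i$. We need the following
standard result.

\begin{theorem}[\cite{BG,HS}]
\label{thm:iis}
Suppose that a task with finitely many inputs and outputs has a deterministic
wait-free read/write protocol. Then there are an integer $R$ and a map $\delta$
from views after round $R$ to output values with the following property. For every
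set $P$ of participants with legal inputs, and every $R$-round schedule of $P$,
applying $\delta$ to the final views gives legal outputs for those inputs.
\end{theorem}

Let $\Sigma(P)$ be the set of $R$-round schedules of $P$. An ordered partition of
$P$ with $\ell$ blocks has sign $(-1)^{|P|-\ell}$, and $\sgn(\sigma)$ is the
product of the signs of the rounds of $\sigma$. The empty set has one schedule, of
sign $1$. The next lemma is a form of the cancellation argument of~\cite{AP16}. We
include its proof.

\begin{lemma}
\label{lem:sign}
Fix the inputs of the processes of $P$. Let $T\subseteq P$, and let $\phi$ be an
integer-valued function of the final views of the processes of $T$. Then
\[
\sum_{\sigma\in\Sigma(P)}\sgn(\sigma)\,\phi
=\sum_{\sigma\in\Sigma(T)}\sgn(\sigma)\,\phi ,
\]
where in each term $\phi$ is evaluated on the views produced by $\sigma$.
\end{lemma}

\begin{proof}
By removing processes one at a time, we may assume that $T=P\setminus\{p\}$. We
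use induction on $R$. The case $R=0$ is trivial.

Fix the first $R-1$ rounds. Among the choices of $\pi_R$ whose last block is not
$\{p\}$, define an involution as follows. If $\{p\}$ is a block, merge it with the
next block. Otherwise remove $p$ from its block and insert $\{p\}$ immediately
before that block. This reverses the sign and preserves the final view of every
process of $T$, so these terms cancel.

The remaining choices of $\pi_R$ end with the block $\{p\}$. Deleting this block
is a sign-preserving bijection onto the ordered partitions of $T$, and no process
of $T$ sees $p$ in such a round. The sum over $\pi_R$ thus equals the signed sum of
$\phi$ over a last round of $T$ alone. This is a function of the views of $T$ after
round $R-1$, and we apply the induction hypothesis to it.
\end{proof}

Suppose now that $\Alloc(K,d)$ has a wait-free protocol, and fix $R$ and $\delta$
as in Theorem~\ref{thm:iis}. For $J\subseteq U$ with $|J|=d$, and for $|a|\le K$,
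let $N_J(a)$ be the sum of $\sgn(\sigma)$ over those $\sigma\in\Sigma(P(a))$ in
which, on input $a$, no output set meets $J$. Given a prime $q$, define a linear
functional $\Lambda_J$ on the polynomials of degree at most $K$ in
$\mathbb{F}_q[z_1,\dots,z_m]$ by
\[
\Lambda_J(z_1^{a_1}\cdots z_m^{a_m})=N_J(a)\bmod q .
\]

\begin{lemma}
\label{lem:functional}
We have $\Lambda_J(1)=1$. Moreover, $\Lambda_J(G)=0$ in each of the following
cases:
\begin{enumerate}
\item[(i)] $G$ is homogeneous of degree $K$;
\item[(ii)] $\deg G\le K$, and $G$ becomes the zero polynomial whenever $m-d$ of
the variables are set to $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The schedule of the empty set gives $N_J(0)=1$. If $|a|=K$, the outputs cover all
but $d-1$ items of $U$, so one of them meets $J$. Hence $N_J(a)=0$, which
proves~(i).

For (ii), let $w_p$ be $1$ if the output of $p$ meets $J$, and $0$ otherwise. This
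is a function of the final view of $p$. Expanding the product and applying
Lemma~\ref{lem:sign} gives
\[
N_J(a)=\sum_{\sigma\in\Sigma(P(a))}\sgn(\sigma)\prod_{p\in P(a)}(1-w_p)
=\sum_{T\subseteq P(a)}(-1)^{|T|}\sum_{\sigma\in\Sigma(T)}\sgn(\sigma)
\prod_{p\in T}w_p .
\]
The term for $T$ depends only on the restriction $a|_T$. It vanishes if $|T|>d$,
because at most $d$ disjoint sets can meet $J$. Call this term $\gamma_T(a|_T)$,
and set $\gamma_T(a|_T)=0$ if $a_p=0$ for some $p\in T$. Then
$N_J(a)=\sum_{|T|\le d}\gamma_T(a|_T)$. If $G_a$ denotes the coefficient of
$z_1^{a_1}\cdots z_m^{a_m}$ in $G$, we obtain
\[
\Lambda_J(G)=\sum_{|T|\le d}\ \sum_{y}\gamma_T(y)\sum_{a:\,a|_T=y}G_a .
\]
The innermost sum is a coefficient of the polynomial obtained from $G$ by setting
$z_p=1$ for all $p\notin T$. At least $m-d$ variables are set to $1$, so this
coefficient is zero.
\end{proof}

\subsection{A Polynomial Identity and the Bound}

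To play the two parts of Lemma~\ref{lem:functional} against each other, we need
homogeneous polynomials that simplify when many variables equal $1$.

\begin{lemma}
\label{lem:majority}
Let $e\ge2$ and let $q>2e(e-1)$ be a prime. There is a symmetric polynomial $H$
over $\mathbb{F}_q$ in $2e-1$ variables, homogeneous of degree $q$, that becomes
the constant $1$ whenever $e$ of its variables are set to $1$.
\end{lemma}

\begin{proof}
Let $k=\lceil q/e\rceil$, and let $H$ be the coefficient of $t^q$ in
$\prod_{i=1}^{2e-1}(1+z_it)^k$. It is symmetric and homogeneous of degree $q$. We
have $q\le ke\le q+e-1$ and $k>2(e-1)$, and therefore
\[
k(2e-1)\le2q+2(e-1)-k<2q .
\]
When $e$ variables are set to $1$, the product takes the form
$(1+t)^qB(t)=(1+t^q)B(t)$. Here $B(0)=1$, and the degree of $B$ in $t$ is at most
$k(2e-1)-q<q$. The coefficient of $t^q$ is thus $1$.
\end{proof}

\begin{lemma}
\label{lem:impossible}
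Let $m\ge3$ and $d=\lfloor m/2\rfloor$, and let $q>m^2/2$ be a prime. Then
$\Alloc(2q,d)$ has no deterministic wait-free read/write protocol.
\end{lemma}

\begin{proof}
Suppose that it has one, and define the functionals $\Lambda_J$ with $K=2q$.

\Par{Case 1: $m=3$.}
Here $d=1$ and $q\ge5$. Take $H(z_1,z_2,z_3)$ from Lemma~\ref{lem:majority} with
$e=2$, and take any $J$. The polynomial $H^2-1$ vanishes when $m-d=2$ variables
are set to $1$. So $\Lambda_J(H^2)=1$ by Lemma~\ref{lem:functional}(ii). But $H^2$
is homogeneous of degree $K$, so $\Lambda_J(H^2)=0$ by
Lemma~\ref{lem:functional}(i). This is a contradiction.

\Par{Case 2: $m\ge4$.}
Here $d\ge2$ and $q>2d^2$. Take $H$ from Lemma~\ref{lem:majority} with $e=d$. For
$1\le p\le2d$, let $H_p$ be $H$ evaluated on the variables $z_1,\dots,z_{2d}$ other
than $z_p$. Define
\[
G=\sum_{p=1}^{2d}z_p^qH_p-H_1\Bigl(\sum_{p=1}^{2d}H_p-dH_1\Bigr).
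\]
This polynomial is homogeneous of degree $2q=K$.

Let $D\subseteq\{1,\dots,2d\}$ have size $d$, let
$D'=\{1,\dots,2d\}\setminus D$, and set $z_p=1$ for $p\in D$. For $p\in D'$, the
polynomial $H_p$ has $d$ arguments equal to $1$, so it becomes $1$. For $p\in D$,
its arguments are $d-1$ ones and the variables indexed by $D'$. By symmetry it
becomes a polynomial $\eta$ that does not depend on the choice of $p\in D$. The
first sum in $G$ therefore becomes $d\eta+\sum_{p\in D'}z_p^q$. The subtracted term
becomes $H_1(d+d\eta-dH_1)$, which equals $d\eta$ both when $H_1=1$ and when
$H_1=\eta$. So $G$ becomes $\sum_{p\in D'}z_p^q$, and the polynomial
\[
G-\sum_{p=1}^{2d}z_p^q+d
\]
becomes zero. Any $m-d$ of the $m$ variables include at least $d$ of the first
$2d$, so Lemma~\ref{lem:functional}(ii) applies to this polynomial. Since
$\Lambda_J(G)=0$ and $\Lambda_J(1)=1$, we conclude that for every $J$ of size $d$,
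\begin{equation}
\label{eq:half}
\sum_{p=1}^{2d}\Lambda_J(z_p^q)=d\qquad\text{in }\mathbb{F}_q .
\end{equation}

A single process has just one schedule, and its sign is $1$. Let $S_p$ be the
output of $p$ when it is the only participant and has input $q$. Then
$\Lambda_J(z_p^q)$ is $1$ if $S_p\cap J=\emptyset$, and $0$ otherwise. As $q>2d$,
equation~\eqref{eq:half} says that \emph{every $d$-element set $J\subseteq U$ is
disjoint from $S_p$ for exactly half of the indices $p=1,\dots,2d$}.

Now choose $J$ uniformly at random. Since $|S_p|=q$ and $|U|=2q+d-1$,
\[
\Pr[S_p\cap J=\emptyset]
=\frac{\binom{q+d-1}{d}}{\binom{2q+d-1}{d}}
=\prod_{i=0}^{d-1}\frac{q+i}{2q+i}<\frac12 .
\]
The inequality holds because the first factor is $1/2$, there are $d\ge2$ factors,
and each is less than $1$. The expected number of indices $p$ with
$S_p\cap J=\emptyset$ is thus less than $d$. This is a contradiction.
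\end{proof}

\begin{theorem}
\label{thm:upper}
Let $m\ge3$ and $n\ge2m^2+2m$. Every deterministic read/write algorithm $A$ that
solves the at-most-once problem satisfies
\[
E_A(n,m,m-1)\ \le\ n-\lfloor3m/2\rfloor+1 .
\]
\end{theorem}

\begin{proof}
By Bertrand's postulate there is a prime $q$ with $m^2/2<q\le m^2$. Put
$d=\lfloor m/2\rfloor$, $K=2q$ and $b=n-m-d+1=n-\lfloor3m/2\rfloor+1$. Then
$b\ge2m^2\ge K$. If $E_A(n,m,m-1)>b$, Lemma~\ref{lem:reduction} gives a wait-free
protocol for $\Alloc(2q,d)$, which contradicts Lemma~\ref{lem:impossible}.
\end{proof}

\begin{corollary}
Let $2\le m\le4$, $n\ge2m^2+2m$ and $0\le f<m$. The best effectiveness of a
deterministic read/write algorithm is exactly $n-\max\{f,3f-m\}$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} settles the cases with $f\le m/2$. The remaining cases are
$(m,f)=(3,2)$ and $(4,3)$. In these, Theorems~\ref{thm:main} and~\ref{thm:upper}
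agree, and give $n-3$ and $n-5$ respectively.
\end{proof}

\section{Conclusions}
\label{sec:concl}

Deterministic algorithms attain the bound $n-f$ whenever $f\le m/2$. For $f=m-1$,
$m\ge3$ and $n\ge2m^2+2m$ they do not: the number of jobs lost by the best
algorithm lies between $\lfloor3m/2\rfloor-1$ and $2m-3$. In this range
deterministic algorithms are strictly less effective than the randomized ones
of~\cite{Hillel,KKK}.

We have not determined the exact wait-free loss for $m\ge5$. The first open case is
$m=5$, where it is $6$ or $7$ for large $n$. For $m/2<f<m-1$ we know no upper bound
better than $n-f$. It is also open whether effectiveness $n-2m+3$ can be combined
with the optimal work that the iterated algorithm of~\cite{KK} achieves at a larger
loss.

\end{document}
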